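\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\def\R{{\mathbb R}}

\begin{document}

\title{\sf Hidden Convexifiability of Almost All Quadratically Constrained Programs: Gap-Free Copositive Duals of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chieu, Jeyakumar and Li showed that convexifiable quadratic programs have gap-free semi-Lagrangian (copositive) duals, and that convexifiability is hidden in linearly constrained mixed-binary programs. We prove that it is hidden in almost every bounded mixed-binary program with arbitrary quadratic constraints. One explicit reformulation of polynomial size has duality gap exactly zero for all but an exponentially small fraction of the linear costs and right-hand sides near any feasible instance. The same holds for polynomial programs of fixed degree. When the number of quadratic constraints is fixed, a second construction converts every feasible rational instance into a convexifiable one in polynomial time. As an application, we obtain gap-free duals for robust mixed integer quadratic programs under ellipsoidal cost uncertainty. Only the standard copositive cone is used.

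\medskip
{\bf AMS Classification:} 90C20, 90C26, 90C46
\end{abstract}

\section{Introduction}

We study mixed-binary quadratically constrained quadratic programs (QPs) with bounded variables,
$$(P)\quad\begin{array}{rl}\min& f(x)=x^TAx+b^Tx+c\\
\mbox{s.t.}& g_i(x)=x^TA_ix+b_i^Tx+c_i\le0,\ i=1,\dots,m,\quad x\in X,\end{array}$$
where $A,A_i$ are arbitrary symmetric matrices, $m\ge1$, and
$$X=\{x\in[0,1]^n:\ Ex\le e,\ x_j\in\{0,1\}\mbox{ for }j\in B\},\qquad E\in\R^{q\times n}.$$
We assume that $(P)$ is feasible and denote its optimal value by $\nu$.

A quadratic program with nonnegative variables and its semi-Lagrangian dual are
$$(Q)\quad\inf\{\phi(z):z\ge0,\ \chi(z)\le0\},\qquad
(D_Q)\quad\sup_{u\ge0}\ \inf_{z\ge0}\{\phi(z)+u^T\chi(z)\},$$
where $\phi$ and $\chi=(\chi_1,\dots,\chi_k)$ are quadratic. The dual is a linear program over the cone of copositive matrices \cite{Bomze}. Chieu, Jeyakumar and Li \cite{CJL} call $(Q)$ {\bf convexifiable} if the set
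$$\mathcal A_Q=\{(\chi(z),\phi(z)):z\ge0\}+\R^{k+1}_+$$
and its closed convex hull meet the line $\{0\}\times\R$ in the same points. They prove that this implies $\inf(Q)=\sup(D_Q)$, and that the property may appear only after redundant constraints are added.

By a {\bf reformulation} of $(P)$ we mean a program $(Q)$ whose variables include $x$, whose objective is $f(x)$, and whose feasible set projects onto that of $(P)$. The redundant constraint $f(x)\ge\nu$ closes any gap, but it presupposes the answer. The question is whether a convexifiable reformulation of polynomial size can be written down without solving $(P)$.

For linear and binary constraints this follows from Burer's theorem \cite{Burer} and the duality results of \cite{CJL,CDX}. Whether general quadratic constraints can be handled with the same cone is a question recorded in \cite{Dur}. Known extensions either require the quadratic constraints to define faces, as complementarity constraints do \cite{Burer,KKT}, or replace the cone by a generalized or tensor cone \cite{BD,BMP,PVZ}. Binary discretization \cite{Castro,Beach} followed by Burer's theorem gives approximations, which can leave a gap at every precision (Example~\ref{ex}). The closest exact result known to us is Nie's theorem that Lasserre's hierarchy converges finitely for generic data \cite{Nie}. It gives no bound on the order of convergence, and hence no polynomial bound on size. Our contributions are as follows.

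\begin{itemize}
\item[(i)] We add $n+2$ redundant quadratic equations to the $r$-digit binary discretization of $(P)$. The result has $O(n^2r+m+q)$ variables. It is convexifiable once $r$ exceeds the logarithm of a condition number (Theorem~\ref{main}).

\item[(ii)] Perturb the linear cost and the right-hand sides of any instance at random by at most $\gamma$. With probability at least $1-\epsilon$, some $r=O(n+m+q+\log\frac1{\epsilon\gamma})$, given explicitly, makes the dual of the perturbed instance exact (Theorem~\ref{generic}). This extends to polynomial programs. Thus the question above has a positive answer, with polynomial size, outside an exponentially small set of data.

\item[(iii)] For fixed $m$, every rational instance has a convexifiable reformulation computable in polynomial time, with no regularity assumption (Theorem~\ref{fixed}). This gives gap-free duality for robust mixed integer QPs with ellipsoidal cost uncertainty, a problem proposed in \cite[Section 6]{CJL}.
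\end{itemize}

Sections 2, 3 and 4 prove (i), (ii) and (iii). Section 5 supplies the algebraic facts used in Section 4 and the link with completely positive relaxations. Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Standard facts on semialgebraic sets (stratification, dimension, Sard's theorem) can be found in \cite{BPR}.

\section{Convexifiability of Lifted QPs and Duality}

All our reformulations come from feasible programs of the form
$$(R)\quad\min\{f(x):z\in Z,\ h(z)=0\}.$$
Here $z$ includes $x$, the map $h$ is quadratic, and $Z$ consists of the points of a polytope $\Pi$ with $z_j\in\{0,1\}$ for $j\in J$. After translating continuous auxiliary variables and adding slacks, we may write $\Pi=\{z\ge0:Gz=o\}$, where each $j\in J$ has a slack variable $z_{j'}=1-z_j$. Put
$$\pi(z)=\|Gz-o\|^2+\sum_{j\in J}z_jz_{j'}.$$
The {\it continuous form} of $(R)$ is the equivalent program
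$$\min\{f(x):z\ge0,\ \pi(z)\le0,\ h(z)\le0,\ -h(z)\le0\}.$$
When we speak of the dual or the convexifiability of $(R)$, we mean those of its continuous form. The next lemma is a version of the known duality for linear and binary constraints \cite{AKK,Burer,CJL}.

\begin{lemma}[{\bf Mixed-binary Lagrangians}]\label{base}
The semi-Lagrangian dual of $(R)$ has value
$\sup_\mu\min_{z\in Z}\{f(x)+\mu^Th(z)\}$, where $\mu$ is unrestricted in sign. If this value equals $\min(R)$, then $(R)$ is convexifiable.
\end{lemma}

\begin{proof}
On the orthant, $\pi$ is nonnegative and vanishes exactly on $Z$. Since $\Pi$ is nonempty and bounded, $\|Gz\|$ is at least a positive multiple of $\|z\|$ there. Fix $\mu$ and let $L=f+\mu^Th$. Then $L+t_0\pi$ is coercive on the orthant for some $t_0$. For $t\ge t_0$, a minimizer $z_t\ge0$ of $L+t\pi$ satisfies $L(z_t)+t\pi(z_t)\le\min_ZL$. Hence the $z_t$ are bounded, and their cluster points as $t\to\infty$ lie in $Z$. This gives $\sup_{t\ge0}\inf_{z\ge0}(L+t\pi)=\min_ZL$ and proves the first claim.

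Let $(Q)$ be the continuous form and let $(0,t)\in{\rm cl\,conv}\,\mathcal A_Q$. Each dual multiplier gives a linear inequality valid on $\mathcal A_Q$, so $t\ge\sup(D_Q)=\min(R)$. The minimum is attained, so $(0,t)\in\mathcal A_Q$.
\end{proof}

In Sections 2 and 3 we scale the constraints so that $\sum_i\|A_i\|^2\le1$.

\begin{definition}[{\bf Lifting of level $r$}]\label{lift}
Let $r\ge1$ and $\eta=n4^{-r}$. The set $Z_r$ consists of all
$$x\in X,\quad \beta^l\in\{0,1\}^n,\quad W^l,D\in[0,1]^{n\times n}\quad(l=1,\dots,r),$$
$$\delta\in[0,2^{-r}]^n,\quad\theta\in[0,n],\quad p\in[0,n]^n$$
such that, with $Y:=\sum_l2^{-l}W^l+D$,
\begin{equation}\label{lin}
x=\sum_l2^{-l}\beta^l+\delta,\qquad W^l=\beta^lx^T,\qquad
\langle A_i,Y\rangle+b_i^Tx+c_i\le0
\end{equation}
for all $l$ and $i$. The program $(R_r)$ minimizes $f(x)$ over $Z_r$ subject to
\begin{gather}
\delta x^T-D=0,\label{q0}\\
\|\delta\|^2+\theta^2=\eta,\qquad D^T\delta+\theta p=\eta x,\qquad
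\|D\|^2+\|p\|^2=\eta\|x\|^2.\label{q1}
\end{gather}
\end{definition}

The products $W^l_{jk}=\beta^l_jx_k$ are expressed by the linear inequalities $0\le W^l_{jk}\le\beta^l_j$ and $x_k+\beta^l_j-1\le W^l_{jk}\le x_k$. So $(R_r)$ has the form $(R)$. Its continuous form has $O(n^2r+m+q)$ variables and $O(n^2)$ constraints.

On $Z_r$ we have
\begin{equation}\label{Delta}
\Delta:=\delta x^T-D=xx^T-Y.
\end{equation}
Thus \eqref{lin} and \eqref{q0} imply that $x$ is feasible for $(P)$. Conversely, a feasible $x$ lifts to $(R_r)$ by taking a binary expansion, $D=\delta x^T$, $\theta=(\eta-\|\delta\|^2)^{1/2}$ and $p=\theta x$. Hence $(R_r)$ gives a reformulation at every level. Relations \eqref{lin} and \eqref{q0} are the usual discretization \cite{Castro,Beach}. The new ingredient is \eqref{q1}.

\begin{definition}[{\bf Augmented growth}]
Problem $(P)$ has $(\rho,\sigma)$-growth, where $\rho,\sigma>0$, if there are a feasible $x^*$ and $\lambda\in\R^m$ such that
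\begin{equation}\label{G}
f(x)+\lambda^Ts+\rho\|s\|^2\ge f(x^*)+\sigma\|x-x^*\|^2
\quad\mbox{for all }x\in X,\ s\ge g(x).
\end{equation}
\end{definition}

This is Rockafellar's exactness condition for the augmented Lagrangian \cite{Rock}, with a growth term added. Taking $s=0$ shows that $x^*$ is the unique minimizer. The augmented Lagrangian has degree four in $x$, so a copositive dual cannot use it directly. Equations \eqref{q1} provide a quadratic substitute for its penalty term.

\begin{theorem}[{\bf Zero duality gap at a logarithmic level}]\label{main}
If $(P)$ has $(\rho,\sigma)$-growth and $4^r\ge4n\rho/\sigma$, then $(R_r)$ is convexifiable and its semi-Lagrangian dual has value $\nu$.
\end{theorem}

\begin{proof}
Put $y=x^*$ and
$$\Gamma=\|D-\delta y^T\|^2+\|p-\theta y\|^2-\eta\|x-y\|^2.$$
Expanding gives
\begin{align*}
\Gamma={}&\big(\|D\|^2+\|p\|^2-\eta\|x\|^2\big)-2y^T\big(D^T\delta+\theta p-\eta x\big)\\
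&+\|y\|^2\big(\|\delta\|^2+\theta^2-\eta\big),
\end{align*}
so $\Gamma$ is a linear combination of the equations \eqref{q1}. Likewise $s_i:=\langle A_i,\Delta\rangle$ is a linear combination of the equations \eqref{q0}. Therefore $f+\lambda^Ts+2\rho\Gamma$ is one of the Lagrangians in Lemma~\ref{base}.

Take any point of $Z_r$. By \eqref{lin} and \eqref{Delta},
$$g_i(x)=s_i+\langle A_i,Y\rangle+b_i^Tx+c_i\le s_i.$$
Moreover, $\Delta=\delta(x-y)^T-(D-\delta y^T)$ and $\|\delta\|^2\le\eta$. Hence
$$\|s\|^2\le\|\Delta\|^2\le2\eta\|x-y\|^2+2\|D-\delta y^T\|^2\le4\eta\|x-y\|^2+2\Gamma.$$
Together with \eqref{G}, this yields
\begin{equation}\label{cert}
f(x)+\lambda^Ts+2\rho\Gamma\ \ge\ \nu+(\sigma-4\rho\eta)\|x-x^*\|^2\ \ge\ \nu\quad\mbox{on }Z_r.
\end{equation}
Weak duality and Lemma~\ref{base} complete the proof.
\end{proof}

The unknown minimizer enters only through the multipliers. The growth condition follows from the usual second-order sufficient condition, without strict complementarity or a constraint qualification.

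\begin{corollary}[{\bf Finite convergence}]\label{sosc}
Let $x^*$ be the unique minimizer of $(P)$, and let $T$ be the tangent cone at $x^*$ of the polytope $\{x\in X:x_B=x_B^*\}$. Suppose that $\lambda\ge0$ satisfies $\lambda^Tg(x^*)=0$ and $\nabla(f+\lambda^Tg)(x^*)^Td\ge0$ for all $d\in T$. Put $H=A+\sum_i\lambda_iA_i$. Suppose that $d^THd>0$ whenever $0\ne d\in T$, $\nabla f(x^*)^Td\le0$, and $\nabla g_i(x^*)^Td\le0$ for all active $i$. Then $(R_r)$ is convexifiable for all large $r$.
\end{corollary}

\begin{proof}
It suffices to prove \eqref{G} for $(\rho,\sigma)=(k,1/k)$ and some integer $k$. Otherwise there are $x_k=x^*+d_k\in X$ and $s_k\ge g(x_k)$ with
$$f(x_k)+\lambda^Ts_k+k\|s_k\|^2<\nu+\|d_k\|^2/k.$$
Compactness gives $s_k\to0$, and uniqueness then gives $d_k\to0$. For large $k$ we have $d_k\in T$, so $f(x_k)+\lambda^Ts_k\ge\nu+d_k^THd_k$. Thus $d_k^THd_k+k\|s_k\|^2<\|d_k\|^2/k$. It follows that $d_k\ne0$ and $\|s_k\|=o(\|d_k\|)$. A cluster point $d\in T$ of $d_k/\|d_k\|$ then satisfies $\nabla f(x^*)^Td\le0$, $\nabla g_i(x^*)^Td\le0$ for active $i$, and $d^THd\le0$. This is a contradiction.
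\end{proof}

\begin{example}[{\bf Discretization alone leaves a gap}]\label{ex}{\rm
Consider $\min\{x:\frac12-x^2\le0,\ x\in[0,1]\}$, with $x^*=1/\sqrt2$. Corollary~\ref{sosc} applies with $\lambda=1/\sqrt2$, so $(R_r)$ is gap-free for large $r$.

Now delete \eqref{q1} and fix any $r$. For small $t>0$, both points $x_\pm=(\frac12\pm t)^{1/2}$ lie in the same dyadic cell as $x^*$. They extend to points of $Z_r$ with $Y=\frac12$, and so with $\Delta=\pm t$. Averaging over these two points gives
$$\min_{Z_r}(x+\mu\Delta)\le(x_++x_-)/2<x^*\quad\mbox{for every }\mu.$$
By Lemma~\ref{base}, the gap is positive at every level.}
\end{example}

\section{Hidden Convexifiability of Almost All QPs}

Scale $f$ so that its oscillation (maximum minus minimum) on $[0,1]^n$ is at most $1$. As in smoothed analysis \cite{ST}, we start from an arbitrary instance and consider the feasible problems
$$(P_{u,v})\quad\min\{f(x)+v^Tx:x\in X,\ g(x)\le u\},\qquad(u,v)\in[0,\gamma]^m\times[0,\gamma]^n.$$
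The Hessians and the set $X$ are not perturbed and may be degenerate.

\begin{theorem}[{\bf Hidden convexifiability at polynomial size}]\label{generic}
Let $\gamma,\epsilon\in(0,1]$, and let $(u,v)$ be uniformly distributed. With probability at least $1-\epsilon$, the following holds for every
\begin{equation}\label{level}
r\ \ge\ 4n+m+q+7+2\log_2\frac{nm}{\epsilon\gamma}:
\end{equation}
the level-$r$ lifting of $(P_{u,v})$ is convexifiable, and its semi-Lagrangian dual has value exactly $\min(P_{u,v})$. In particular, almost every $(P_{u,v})$ has a convexifiable lifting.
\end{theorem}

We obtain $\rho$ from the randomness of $u$ and $\sigma$ from that of $v$. The measure arguments are in the spirit of Jensen's lemma \cite[Appendix]{CIL} and of quantitative Sard theorems \cite{YC}. We use Milnor's bound \cite{Milnor}: a subset of $\R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components. Put
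$$K=3\cdot15^n\,2^{m+q}.$$

\begin{lemma}[{\bf Quadratic minorants of the value function}]\label{value}
Let $F$ be a quadratic function with oscillation at most $\rho\tau^2$ on $X$, where $\rho>0$ and $0<\tau<\gamma$. Let $V(u)=\min\{F(x):x\in X,\ g(x)\le u\}$, with $\min\emptyset=+\infty$. Call $u$ \emph{regular} if some $\lambda$ with $\|\lambda\|\le2\rho\tau$ satisfies
$$V(u+s)+\lambda^Ts+\rho\|s\|^2\ge V(u)\quad\mbox{for all }s\in\R^m.$$
Then the regular points fill at least a fraction $1-2m^2K\tau/\gamma$ of $[0,\gamma]^m$.
\end{lemma}

\begin{proof}
{\it Step 1: producing regular points.} For $a\in\R^m$ let
\begin{equation}\label{env}
\psi(a)=\min_u\{V(u)+\rho\|u-a\|^2\}=\min_{x\in X}\{F(x)+\rho\|(g(x)-a)_+\|^2\}.
\end{equation}
The function $\varphi(a)=\|a\|^2/2-\psi(a)/(2\rho)$ is a maximum of affine functions. So it is convex, and every minimizing $u$ in \eqref{env} is a subgradient at $a$. It is also semialgebraic, hence $C^2$ on an open set $O$ of full measure. For $a\in O$ write $\nabla\varphi(a)=a+\ell(a)$. Then $\ell(a)=(g(x)-a)_+$ for every minimizing $x$ in \eqref{env}.

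Let $C=O\cap(0,\gamma-\tau)^m$ and $a\in C$. Comparison with a feasible point of $(P)$ gives $\|\ell(a)\|\le\tau$. Thus $u=\nabla\varphi(a)$ lies in $[0,\gamma]^m$. Since it attains the minimum in \eqref{env}, it is regular with $\lambda=2\rho\ell(a)$.

By convexity, $\nabla\varphi$ is injective on the part of $C$ where $\nabla^2\varphi=I+\nabla\ell$ is nonsingular. If $M$ is symmetric with eigenvalues $\mu_i\ge-1$, then $\det(I+M)\ge1-\sum_i|\mu_i|\ge1-\sum_{i,j}|M_{ij}|$. Consequently
\begin{equation}\label{vol}
{\rm vol}\,\nabla\varphi(C)\ge\int_C\det(I+\nabla\ell)\ge(\gamma-\tau)^m-\sum_{i,j}\int_C|\partial_j\ell_i|.
\end{equation}

{\it Step 2: counting preimages.} Fix $i,j$, and let $a_{-j}$ be $a$ with its $j$th entry deleted. We claim that the map $\Psi(a)=(a_{-j},\ell_i(a))$ takes almost every value at most $K$ times on $C$.

Given $a\in C$, choose a minimizing $x$ in \eqref{env}. Let $S$ be the affine space defined by the bounds and the rows of $Ex\le e$ that are active at $x$. Let $\mathcal I=\{l:g_l(x)>a_l\}$. There are at most $3^n2^{q+m}$ possible pairs $(S,\mathcal I)$.

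For each pair, put $\tilde\ell_l(x,a)=g_l(x)-a_l$ for $l\in\mathcal I$ and $\tilde\ell_l=0$ otherwise, and let $\tilde F=F+\rho\|\tilde\ell\|^2$. Let $\Sigma$ be the set of $(x,a)\in S\times\R^m$ such that $x$ is a critical point of $\tilde F(\cdot,a)$ on $S$. It is defined by equations of degree at most three. The point $(x,a)$ chosen above lies in the set $\Sigma$ of its own pair, and $\tilde\ell(x,a)=\ell(a)$.

On every smooth stratum of $\Sigma$ we have $d\tilde F=-2\rho\sum_l\tilde\ell_l\,da_l$, and hence $\sum_ld\tilde\ell_l\wedge da_l=0$. So the differential of $(x,a)\mapsto(a,\tilde\ell)$ on the stratum has an isotropic image in the symplectic space $\R^{2m}$, and its rank is at most $m$. The image $\Lambda$ of $\Sigma$ therefore has dimension at most $m$.

It follows that, for almost every $(a',t)\in\R^{m-1}\times\R$, the set of points of $\Lambda$ with $a_{-j}=a'$ and $\tilde\ell_i=t$ is finite. This set is a continuous image of an algebraic set in the variables $(x,a_j)\in\R^{n+1}$, defined in degree at most three. By Milnor's bound it has at most $3\cdot5^n$ points. Summing over the pairs proves the claim.

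{\it Step 3: integration.} We have $|\det\nabla\Psi|=|\partial_j\ell_i|$ and $\Psi(C)\subseteq[0,\gamma]^{m-1}\times[0,\tau]$. The area formula gives $\int_C|\partial_j\ell_i|\le K\gamma^{m-1}\tau$. By \eqref{vol}, the regular points have volume at least $\gamma^m\big(1-(m+m^2K)\tau/\gamma\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Set
$$\sigma=\frac{\epsilon\gamma}{4n},\qquad\tau=\frac{\epsilon\gamma}{4m^2K},\qquad\rho=\frac{2n}{\tau^2}.$$
For $w\in[2\sigma,\gamma]^n$, the function $F_w(x)=f(x)+w^Tx-\sigma\|x\|^2$ has oscillation at most $1+n\le\rho\tau^2$. Let $\mathcal R$ be the set of $(u,w)\in[0,\gamma]^m\times[2\sigma,\gamma]^n$ such that $u$ is regular for $F_w$. Let $\mathcal G$ be the set of $(u,v)\in[0,\gamma]^{m+n}$ such that $(P_{u,v})$ has $(\rho,\sigma)$-growth with $\|\lambda\|\le2\rho\tau$. Both sets are semialgebraic. By Lemma~\ref{value},
$${\rm vol}\,\mathcal R\ge(1-\epsilon/2)\gamma^m(\gamma-2\sigma)^n\ge(1-\epsilon)\gamma^{m+n}.$$

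Fix $u$. For each $w$ with $(u,w)\in\mathcal R$, choose a minimizer $x_w$ of $F_w$ on $\{x\in X:g(x)\le u\}$. Put $v(w)=w-2\sigma x_w\in[0,\gamma]^n$. Regularity gives
$$F_w(x)+\lambda^Ts+\rho\|s\|^2\ge F_w(x_w)\quad\mbox{for all }x\in X,\ s\ge g(x)-u.$$
Since
$$f(x)+v(w)^Tx=F_w(x)+\sigma\|x-x_w\|^2-\sigma\|x_w\|^2,$$
we conclude that $(u,v(w))\in\mathcal G$.

Optimality of $x_w$ and $x_{w'}$ gives $(w-w')^T(x_w-x_{w'})\le0$. Hence $\|v(w)-v(w')\|\ge\|w-w'\|$. The section of $\mathcal R$ at $u$ is thus a $1$-Lipschitz image of a subset of the section of $\mathcal G$. By Fubini's theorem, ${\rm vol}\,\mathcal G\ge{\rm vol}\,\mathcal R$.

Finally,
$$4n\rho/\sigma=4608\,n^3m^4\,225^n\,4^{m+q}(\epsilon\gamma)^{-3},$$
which is less than $4^r$ under \eqref{level}. So Theorem~\ref{main} applies at every point of $\mathcal G$.
\end{proof}

\subsection*{Polynomial programs}

Now let $f$ and the $g_i$ be polynomials of degree at most a fixed $d\ge2$, each scaled so that its coefficient vector has $\ell_1$-norm at most one. Introduce a variable $z_\alpha\in[0,1]$ for each monomial $x^\alpha$ with $1\le|\alpha|\le d$, identifying those of degree one with $x$. For $|\alpha|\ge2$, fix a factorization $x^\alpha=x_jx^{\alpha'}$ and put $h_\alpha(z)=x_jz_{\alpha'}-z_\alpha$. Let $\hat f,\hat g$ be the affine functions of $z$ obtained from the objective and constraints of $(P_{u,v})$. Then $(P_{u,v})$ is equivalent to
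\begin{equation}\label{poly}
\min\{\hat f(z):z\in\hat X,\ \pm h(z)\le0\},\quad
\hat X=\{0\le z\le1:x\in X,\ \hat g(z)\le0\}.
\end{equation}
This is a program of type $(P)$, whose quadratic constraints we scale as in Section 2.

\begin{corollary}[{\bf Gap-free duals for polynomial programs}]
Let $T=n+m+q+\log_2\frac1{\epsilon\gamma}$. There is a constant $c_d$ such that, with probability at least $1-\epsilon$, the level-$r$ lifting of \eqref{poly} is convexifiable for all $r\ge c_dT$.
\end{corollary}

\begin{proof}
In the preceding proof of growth, the degree enters only through Milnor's bound, which is now $2^{O(n)}$. So, with probability at least $1-\epsilon$, the perturbed data (again written $f,g$) satisfy \eqref{G} with $\rho,1/\sigma,\|\lambda\|\le2^{O(T)}$.

The recursion $x^\alpha-z_\alpha=h_\alpha+x_j(x^{\alpha'}-z_{\alpha'})$ gives
$$f(x)-\hat f(z)=C_0(x)h(z),\qquad g(x)-\hat g(z)=C(x)h(z).$$
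Here $C_0,C$ are polynomial matrices whose norms and Lipschitz constants on the cube are polynomial in $n+m$. For $z\in\hat X$ we may take $s=C(x)h(z)$ in \eqref{G}. Put $\mu^T=C_0(x^*)+\lambda^TC(x^*)$, and let $z^*$ be the monomial vector of $x^*$. For some $\kappa=2^{O(T)}$ we obtain
$$\hat f(z)+\mu^Th+\kappa\|x-x^*\|\|h\|+\kappa\|h\|^2\ge f(x^*)+\sigma\|x-x^*\|^2$$
and, again by the recursion, $\|z-z^*\|\le\kappa(\|x-x^*\|+\|h\|)$. Young's inequality now gives
$$\hat f(z)+\mu^Th+\Big(\kappa+\frac{\kappa^2}{2\sigma}+\frac\sigma2\Big)\|h\|^2\ge\hat f(z^*)+\frac{\sigma}{4\kappa^2}\|z-z^*\|^2.$$
If $s'\ge h$ and $s''\ge-h$, then $\mu_+^Ts'+(-\mu)_+^Ts''\ge\mu^Th$ and $\|s'\|^2+\|s''\|^2\ge\|h\|^2$. Thus \eqref{poly} has $(\rho',\sigma')$-growth with $\rho'/\sigma'=2^{O(T)}$. Scaling $h$ costs only a polynomial factor, and Theorem~\ref{main} applies.
\end{proof}

\section{Few Quadratic Constraints and Robust Mixed Integer QPs}

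For fixed $m$, a different construction covers every instance. We let binary variables guess a polynomial that vanishes at $\nu$, and we add quadratic equations from which the dual can read off its root. The use of Boolean circuits inside completely positive formulations follows \cite{FMPT}, where it is applied to polytopes. Here the additional difficulty is that $\nu$ may be irrational.

\begin{theorem}[{\bf Hidden convexifiability without regularity}]\label{fixed}
For each fixed $m$ there is a polynomial-time algorithm which, given a feasible instance of $(P)$ with rational data, outputs a convexifiable reformulation with rational data. Its semi-Lagrangian dual has value exactly $\nu$.
\end{theorem}

\begin{proof}
{\it Step 1: certificates.} Let $\mathcal P$ be the set of nonzero integer polynomials in one variable with degree at most $N$ and coefficients of absolute value at most $2^N$. By Proposition~\ref{alg}(b) and Mignotte's bound on factors, we can take $N$ polynomial in the input size so that $\mathcal P$ contains the minimal polynomial $p^*$ of $\nu$. By the standard root bounds \cite[Chapter 10]{BPR}:
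\begin{itemize}
\item all roots of members of $\mathcal P$ have modulus at most $2^{N+1}$;
\item two distinct such roots, possibly of different members, are at least $2^{-N^{O(1)}}$ apart;
\item consequently $|(p^*)'(\nu)|\ge2^{-N^{O(1)}}$.
\end{itemize}

Let $\omega=2^{-M}$, where $M$ is a sufficiently large fixed polynomial in $N$. In particular, distinct roots are more than $5\omega$ apart. A {\it certificate} is a pair $(p,a)$ with $p\in\mathcal P$, $a\in\omega\mathbb Z$, $|a|\le2^{N+2}$ and $p'(a)\ne0$, such that the following two conditions hold.
\begin{itemize}
\item[(C1)] The polynomial
$$\hat p(t)=\frac{p(a+\omega t)}{\omega p'(a)}=\hat p_0+t+\sum_{j=2}^N\hat p_jt^j$$
satisfies $\hat p(0)\le0<\hat p(1)$ and $\sum_{j\ge2}j^2|\hat p_j|\le1/10$.
\item[(C2)] $\nu\le a+\omega$.
\end{itemize}
By (C1), $0.9\le\hat p'\le1.1$ on $[0,1]$. So $\hat p$ has a unique root $\zeta\in[0,1)$, and $|\hat p|\le1.1$ on $[0,1]$.

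Write $\nu=a^*+\omega t^*$ with $a^*\in\omega\mathbb Z$ and $t^*\in[0,1)$. For the pair $(p^*,a^*)$, Taylor's formula gives $|\hat p_j|\le\omega2^{N^{O(1)}}$ for $j\ge2$. Hence this pair is a certificate for our choice of $M$.

For any certificate, $a+\omega\zeta$ is a root of $p$, and it is at least $\nu-\omega$ by (C2). Root separation leaves two cases:
\begin{equation}\label{cases}
a=a^*\ \mbox{ and }\ \hat p(t^*)=0,\qquad\mbox{or}\qquad a>\nu+4\omega.
\end{equation}

{\it Step 2: the reformulation.} Condition (C1) can be checked in polynomial time. Condition (C2) is a feasibility problem with $m+1$ quadratic constraints, so it is in NP by Proposition~\ref{alg}(a). We can therefore construct, in polynomial time, a Boolean circuit with witness bits that accepts exactly the certificates and computes numerators and positive denominators of the $\hat p_j$.

Each gate is described by linear inequalities in binary variables. Introduce the $\hat p_j\in[-2,2]$ as continuous variables, with denominator times $\hat p_j$ equal to numerator. These equations involve only products of bits with bounded variables, so they are also mixed-binary linear. We obtain a bounded mixed-binary linear system whose solutions carry exactly the data $(a,\hat p)$ of the certificates.

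Let $\bar s$ be a rational bound of polynomial size for the oscillation of $f$ and for all $|g_i|$ on the cube. Define $Z$ by the system above together with
$$x\in X,\quad y\in[0,1],\quad\kappa\in[-1,2],\quad s_0,\dots,s_m\in[0,\bar s],\quad\xi_j^\pm,\psi_j^\pm\in[0,2],$$
where $j=1,\dots,N$. Minimize $f(x)$ over $Z$ subject to $g_i(x)+s_i=0$ for $i=1,\dots,m$, and
\begin{gather}
f(x)=a+\omega y+s_0,\label{link}\\
y-t+(\kappa+t)\hat p(t)=\sum_{j=1}^N\sum_\pm(1\pm t^j)(\xi_j^\pm t-\psi_j^\pm)^2.\label{ident}
\end{gather}
Equation \eqref{ident} is an identity in the indeterminate $t$. Comparing coefficients turns it into $N+3$ quadratic equations. This is a program of the form $(R)$.

{\it Step 3: equivalence.} Every feasible point of this program has $x$ feasible for $(P)$. Conversely, let $x$ be feasible for $(P)$. Use the certificate $(p^*,a^*)$, so that $\zeta=t^*$. Set $y=\zeta$, $s_0=f(x)-\nu$ and $s_i=-g_i(x)$. Define polynomials $q_1,q_2$ by
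$$\hat p(t)=(t-\zeta)q_1(t),\qquad q_1(t)=q_1(\zeta)+(t-\zeta)q_2(t).$$
By (C1), the coefficient vectors of $q_1-1$ and $q_2$ have $\ell_1$-norm at most $1/10$. Take $\kappa=1/q_1(\zeta)-\zeta\in[-1,2]$. The left side of \eqref{ident} then equals
$$(t-\zeta)^2q_3(t),\qquad\mbox{where }q_3=q_1+q_2/q_1(\zeta).$$
The coefficient vector of $q_3-1$ has $\ell_1$-norm less than $1/4$. Hence $q_3=\sum_{j,\pm}\mu_j^\pm(1\pm t^j)$ for some $\mu_j^\pm\ge0$, whose sum is $q_3(0)<5/4$. Taking $\xi_j^\pm=(\mu_j^\pm)^{1/2}$ and $\psi_j^\pm=\zeta\xi_j^\pm$ gives \eqref{ident}.

{\it Step 4: zero gap.} Add to $f(x)$ the right side minus the left side of \eqref{link}. Add also $\omega$ times the right side minus the left side of \eqref{ident}, evaluated at $t=t^*$. The result is a Lagrangian as in Lemma~\ref{base}, in which $f(x)$ and $y$ cancel. Since $s_0\ge0$ and the right side of \eqref{ident} is nonnegative at $t^*$, this Lagrangian is at least
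$$a+\omega t^*-\omega(\kappa+t^*)\hat p(t^*)$$
on $Z$. In the first case of \eqref{cases}, this equals $\nu$. In the second, it is at least $a-3.3\,\omega>\nu$. Weak duality and Lemma~\ref{base} complete the proof.
\end{proof}

The algorithm never computes $p^*$, $a^*$ or $t^*$. They appear only in the analysis.

The theorem covers the trust-region problems with one or two balls and any number of linear constraints, for which sufficient conditions for exactness were given in \cite{BJL}. It also applies for arbitrary $m$ when $A_1,\dots,A_m$ span a space of fixed dimension: introduce one bounded variable for each quadratic form in a basis. This includes the uniform QPs of \cite[Section 5]{CJL} with bounded variables.

Now consider the robust problem of \cite[Section 4]{CJL}, with the polyhedral cost uncertainty replaced by an ellipsoid of any dimension:
$$(RP)\quad\min_{x\in X}\ \max\{x^T(A_0+V)x+(c_0+C\xi)^Tx:\ \|V\|_{\rm spec}\le\varrho,\ \|\xi\|\le1\}.$$

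\begin{corollary}[{\bf Zero duality gap under ellipsoidal uncertainty}]
Given rational data with $X\ne\emptyset$, one can construct in polynomial time a convexifiable nonnegative QP equivalent to $(RP)$. Its semi-Lagrangian dual has value $\min(RP)$.
\end{corollary}

\begin{proof}
The inner maximum equals $x^T(A_0+\varrho I)x+c_0^Tx+\|C^Tx\|$. With $M=1+\sum_{i,j}|C_{ij}|$, problem $(RP)$ becomes
$$\min\{x^T(A_0+\varrho I)x+c_0^Tx+Mt:\ x\in X,\ t\in[0,1],\ \|C^Tx\|^2\le M^2t^2\}.$$
Apply Theorem~\ref{fixed} with $m=1$.
\end{proof}

\section{Appendix: Technical Results and Related Links}

\noindent{\large\bf Programs with few quadratic constraints.} We use two published results.
\begin{itemize}
\item For a fixed number of rational quadratic equations, one can compute in polynomial time a set of points meeting every connected component of their real solution set. The points are given by real univariate representations of polynomial degree and bit size \cite[Theorem 1.2]{GP}.
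\item For a first-order formula over $\R$ with integer coefficients and a fixed total number of variables, quantifier elimination produces polynomials whose degrees and bit sizes are polynomial in those of the input \cite[Theorem 14.16]{BPR}.
\end{itemize}
The minimal-face argument below adapts \cite{Vavasis}. Results related to part (b) are the generic degree formula of \cite{NR} and a theorem announced without proof in \cite[Theorem 1.5]{GP}.

\begin{proposition}\label{alg}
Fix $m$ and consider rational data.
\begin{itemize}
\item[{\rm(a)}] Deciding whether some $x\in X$ satisfies $g(x)\le0$ is in NP.
\item[{\rm(b)}] If $(P)$ is feasible, then $\nu$ is a root of a nonzero integer polynomial whose degree and bit size are polynomial in the input size.
\end{itemize}
\end{proposition}

\begin{proof}
Fixing the binary variables divides $X$ into polytopes. Put $G_i(x,s)=g_i(x)+s_i^2$.

(a) Among the faces of these polytopes, let $\Phi$ be one of least dimension that contains a feasible point, and let $S$ be its affine hull. Put $\Sigma=\{(x,s)\in S\times\R^m:G=0\}$. By minimality, no feasible point lies on the relative boundary of $\Phi$. So $\{(x,s)\in\Sigma:x\in\Phi\}$ is open and closed in $\Sigma$, and it contains a whole component of $\Sigma$.

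The witness is the binary assignment and the list of linear equations defining $S$. The verifier parametrizes $S$ rationally and samples every component of $\Sigma$ by \cite{GP}. It accepts if a sample point has $x\in X$. This requires only univariate sign determination.

(b) Now let $\Phi$ be a face of least dimension containing a minimizer, and let $S$ be its affine hull. Use rational affine coordinates $w$ of polynomial size on $S\times\R^m$. For $\varepsilon>0$, let $w_\varepsilon$ minimize $f+\|G\|^2/\varepsilon$ on $\Phi\times\R^m$, with value $\nu_\varepsilon$. As $\varepsilon\to0$, the points $w_\varepsilon$ stay bounded, their cluster points give minimizers of $(P)$, and $\nu_\varepsilon\to\nu$. By minimality of $\Phi$, the point $w_\varepsilon$ is interior for small $\varepsilon$.

Write
$$L(w,\lambda)=f+\lambda^TG=w^TM(\lambda)w+2b(\lambda)^Tw+c(\lambda),$$
and put $\lambda_\varepsilon=2G(w_\varepsilon)/\varepsilon$. For small $\varepsilon$ we then have
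\begin{equation}\label{stat}
\begin{gathered}
M(\lambda_\varepsilon)w_\varepsilon+b(\lambda_\varepsilon)=0,\\
L(w_\varepsilon,\lambda)-\tfrac\varepsilon4\|\lambda\|^2=\nu_\varepsilon-\tfrac\varepsilon4\|\lambda-\lambda_\varepsilon\|^2\quad\mbox{for all }\lambda.
\end{gathered}
\end{equation}
Let $\Lambda_k$ be the set of $\lambda\in\R^m$ for which $M(\lambda)$ has rank $k$ and $b(\lambda)$ lies in its range. On $\Lambda_k$ define $\psi=c-b^TM^+b$, where $M^+$ is the pseudoinverse.

Both $\Lambda_k$ and $\psi$ are described by polynomials in $\lambda$ of polynomial degree and bit size. Indeed, the rank of the symmetric matrix $M$ can be read off from its characteristic polynomial. Let $\vartheta(t)$ be that polynomial with all factors $t$ removed. Then $\vartheta(M)/\vartheta(0)$ is the projector onto $\ker M$. Also, the polynomial $(\vartheta(0)-\vartheta(t))/(t\vartheta(0))$, evaluated at $M$, inverts $M$ on its range.

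By \eqref{stat}, $\lambda_\varepsilon$ lies in some $\Lambda_k$. On that set,
$$\psi(\lambda)=L(w_\varepsilon,\lambda)-y^TM(\lambda)^+y,\qquad y=M(\lambda)w_\varepsilon+b(\lambda)=O(\|\lambda-\lambda_\varepsilon\|).$$
The pseudoinverse is locally bounded where the rank is constant. So \eqref{stat} gives
$$\psi(\lambda)-\tfrac\varepsilon4\|\lambda\|^2=\nu_\varepsilon+O(\|\lambda-\lambda_\varepsilon\|^2)\quad\mbox{as }\lambda\to\lambda_\varepsilon\mbox{ in }\Lambda_k.$$
Thus $(\varepsilon,\nu_\varepsilon)$ lies in the set $T_k$ of pairs $(\varepsilon,t)$ for which there are $\bar\lambda\in\Lambda_k$ and $C>0$ with
$$\big|\psi(\lambda)-\tfrac\varepsilon4\|\lambda\|^2-t\big|\le C\|\lambda-\bar\lambda\|^2
\quad\mbox{whenever }\lambda\in\Lambda_k,\ C\|\lambda-\bar\lambda\|^2\le1.$$

For fixed $\varepsilon$, every such $t$ is a critical value of $\psi-\frac\varepsilon4\|\cdot\|^2$ on a smooth stratum of $\Lambda_k$. By the semialgebraic Sard theorem there are finitely many of them, so $T_k$ has empty interior. Its defining formula has $2m+3$ variables. Quantifier elimination therefore describes $T_k$ by signs of nonzero integer polynomials of polynomial degree and bit size. Since $T_k$ has empty interior, one of these polynomials vanishes at each of its points.

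Hence a single such polynomial $R$ satisfies $R(\varepsilon,\nu_\varepsilon)=0$ along a sequence $\varepsilon\to0$. Divide $R$ by the largest power of $\varepsilon$ that divides it. Then $R(0,\cdot)$ is nonzero, and passing to the limit gives $R(0,\nu)=0$.
\end{proof}

\medskip
\noindent{\large\bf Completely positive relaxations and recovery of the minimizer.} The completely positive relaxation of $(Q)$ replaces $\binom1z\binom1z^T$ by a completely positive matrix $U$ with $U_{00}=1$. Its value lies between $\sup(D_Q)$ and $\inf(Q)$ \cite{Bomze}. So it is exact for all the convexifiable programs constructed above.

If $4^r>4n\rho/\sigma$ in Theorem~\ref{main}, as happens in Theorem~\ref{generic}, the relaxation also returns the minimizer. To see this, decompose a feasible $U$ into nonnegative rank-one terms. The homogenization of $\pi$ is nonnegative on each term, so it vanishes on each. As $\Pi$ is bounded, $U$ is the moment matrix of a finitely supported probability measure on $Z_r$, under which \eqref{q0} and \eqref{q1} hold in expectation. If $U$ is optimal, taking expectations in \eqref{cert} gives $x=x^*$ almost surely. Thus $x^*$ appears in the first column of every optimal $U$.

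\section{Conclusion and Future Work}

Hidden convexifiability is typical of bounded quadratically constrained programs, and one explicit lifting of polynomial size reveals it. With a fixed number of quadratic constraints it can be revealed for every feasible rational instance, including robust mixed integer QPs with ellipsoidal cost uncertainty.

These are results on exact duality. The copositive duals remain hard to solve, and we do not claim that they attain their suprema. The construction of Section 4 depends on the objective and contains a verification circuit, so it is much larger than the lifting of Section 2. Two questions remain: whether that circuit can be replaced by a direct formulation, and whether the lifting can be extended to general programs with many global minimizers.

\end{document}
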